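# Exact MCMC Steps in Polylogarithmic Time for a Planar Resistor Network of Bounded Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a move accepted by an MCMC sampler for an inverse problem must be paid for with a forward solve, as it is in the delayed acceptance algorithm of Christen and Fox (2005). For their resistor network it need not. Consider a square grid of $n$ nodes with conductances of bounded ratio, Gaussian noise, a local prior, and proposals that alter a few randomly placed resistors. After a near-linear set-up, we reproduce the standard Metropolis–Hastings chain exactly, at an expected cost per step that is polylogarithmic in $n$, the magnitude of the data and the inverse noise level. This holds for any set $E$ of boundary electrodes, even the whole boundary. In three dimensions the bound has an extra factor $|E|^{1/2}$. For conductances of arbitrary ratio, we carry out a systematic sweep of exact updates for the cost of one sparse factorization, up to a constant. Two conditional lower bounds, for updates chosen by an adversary, show where our restrictions come from. The results are asymptotic, and the power of the logarithm is large.

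**Keywords:** MCMC, delayed acceptance, impedance tomography, dynamic algorithms, multilevel methods.

## 1 Introduction

We study the cost of one step of a Metropolis–Hastings algorithm whose likelihood involves an elliptic forward map. In conductivity imaging a typical step alters one pixel or resistor. The change is local, but it moves every measured voltage, and so the forward problem is solved again (Fox and Nicholls 1997, Higdon et al. 2011).

Christen and Fox (2005) avoid most of these solves by screening proposals with a local linearization. In their network, with $n$ nodes and $|E|$ electrodes, a screening takes $O(|E|^2)$ operations. Each accepted move still needs a solve, both to correct the decision and to renew the linearization. Their gain is therefore at most the reciprocal of the acceptance rate. It is natural to ask how much of the remaining cost is necessary. Could an exact step be as cheap as an approximate one?

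The available bounds are powers of $n$. Changing one resistor is a rank-one modification, which on a planar grid can be handled in about $n+|E|^2$ operations by modifying a sparse factorization (George 1973, Davis and Hager 1999). Goranci, Henzinger and Peng (2018) maintain effective resistances to relative error $\epsilon$ in about $\sqrt n/\epsilon^2$ operations per change, on graphs with separators of size $\sqrt n$. They also give conditional evidence that a power of $n$ is unavoidable in that class when $\epsilon$ is polynomially small. Recent incremental methods for general graphs (arXiv:2612.24247) rely on sampling, and likewise pay a power of $1/\epsilon$. Polynomially small errors are what we shall need.

For a planar grid of bounded contrast, we show that an exact step at randomly chosen resistors has polylogarithmic expected cost, however many boundary electrodes are used. With complete boundary data the likelihood has of order $n$ terms, and every one of them changes at each accepted move. The exact step is then asymptotically far cheaper than the linearized step of Christen and Fox. It also loses no statistical efficiency, since the chain is the standard one.

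The algorithm is given in Section 2 and analyzed in Section 3. Section 4 treats arbitrary contrast, Section 5 gives the lower bounds, and Section 6 is a discussion.

## 2 The algorithm

### 2.1 The network

Fix a dimension $\nu\ge2$; the example of Christen and Fox has $\nu=2$. The nodes are $V=\{0,\dots,N\}^\nu$ with $N\ge2$, and $n=(N+1)^\nu$. A resistor $e$ joins two adjacent nodes, and has conductance $\sigma_e$ and incidence vector $b_e$. The reference node is the corner $0$, with indicator vector $\delta_0$. We use the $n\times n$ admittance matrix
$$Y=\sum_e\sigma_eb_eb_e^{\rm T}+\delta_0\delta_0^{\rm T}.$$
The last term earths the reference node through a unit conductance. This adds 1 to every entry of the inverse of the usual reduced admittance matrix, so we add 1 to every datum.

For a nonempty set $E$ of electrodes, data $d$ and prior $p$, the posterior is
$$f(\sigma)\propto p(\sigma)\exp\{-\chi(\sigma)/2s^2\},\qquad \chi(\sigma)=\|d-Y^{-1}_{EE}\|_{\rm F}^2 .$$
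Symmetrizing $d$ changes $\chi$ by a constant, so we take $d$ symmetric. Except in Section 4, we assume $1\le\sigma_e\le\kappa$ and call $\kappa$ the *contrast*. Resistors of $2\Omega$ and $3\Omega$ have $\kappa=3/2$, in suitable units.

Call a proposal $q$ *local* if, for some constant $c_0$:

- it alters at most $c_0$ resistors;
- from any state, it alters each given resistor with probability at most $c_0/n$;
- it can be drawn, and the prior and proposal ratios evaluated, in $O(1)$ operations.

All three moves of Christen and Fox are local under their Markov random field prior.

We count arithmetic operations, treating a random variate or a logarithm as one operation. Implied constants and exponents depend only on $\nu$ and $c_0$. For lattice points, $|\cdot|$ is the maximum norm.

### 2.2 An approximation that can be updated

Let $J=\lceil\log_2N\rceil+1$. Define the grids $V_j=\{0,\dots,\lceil N/2^j\rceil\}^\nu$ for $j<J$, and $V_J=\{0\}$. A node $x\in V_j$ stands for the point $2^jx$, and distances at level $j$ are measured in units of $2^j$.

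Let $P_j$ be multilinear interpolation from $V_{j+1}$ to $V_j$, with $P_{J-1}$ a column of ones. Its entries are nonnegative, its rows sum to one, and $P_j(x,y)=0$ unless $|x-2y|\le1$. Put $B_0=I$, $B_j=P_0\cdots P_{j-1}$, and
$$H=\sum_{j=0}^J\gamma_jB_jB_j^{\rm T},\qquad \gamma_j=\gamma\,2^{(2-\nu)j}\quad(j<J),\qquad\gamma_J=\gamma .$$
This is the preconditioner of Bramble, Pasciak and Xu (1990). It does not depend on $\sigma$. The scale $\gamma$ is fixed in Lemma 2.

We join $H$ to $Y^{-1}$ by the path
$$G(z)=\{(1-z)H^{-1}+zY\}^{-1},\qquad 0\le z\le1,$$
and expand the misfit along it in powers of $z$. All entries in the following algorithm are power series in $z$, computed modulo $z^k$. Write $\omega_j=\gamma_j/(1-z)$ and
$$\Phi(\Gamma;C,D)=\operatorname{tr}(C\Gamma C\Gamma)-2\operatorname{tr}(D\Gamma).$$

**Algorithm 1**

1. *Set $Z_0=zY$. Let $C_0$ be the diagonal indicator matrix of $E$, and let $D_0$ be $d$ padded with zeros.*
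2. *For $j=0,\dots,J$, set*
$$R_j=\sum_{r<k}(-\omega_jZ_j)^r,\qquad M_j=\omega_jR_j,\qquad\alpha_j=\Phi(M_j;C_j,D_j).$$
*If $j<J$, also set $F_j=R_jP_j$ and*
$$Z_{j+1}=P_j^{\rm T}Z_jF_j,\qquad C_{j+1}=F_j^{\rm T}C_jF_j,\qquad D_{j+1}=F_j^{\rm T}(D_j-C_jM_jC_j)F_j .$$
3. *Let $\chi^*(\sigma)$ be $\|d\|_{\rm F}^2$ plus the sum of the $k$ coefficients of $\alpha_0+\dots+\alpha_J$.*

Each $Z_j$ is symmetric and divisible by $z$, so $R_j=(I+\omega_jZ_j)^{-1}$. We store the $Z_j$, $C_j$, $D_j$ and $\alpha_j$. When a conductance changes we recompute only the entries that can depend on it. Since $\chi^*$ is a function of the current state alone, errors do not accumulate along the chain.

### 2.3 The chain

Put $\epsilon=\min\{1,s^2\}n^{-3}$, and choose $k$ by Theorem 1 so that $|\chi^*-\chi|\le\epsilon$ at every state.

**Algorithm 2**

1. *At $\sigma$, draw $\sigma'$ from $q(\cdot\mid\sigma)$ and an independent standard exponential variable $\xi$. Set*
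$$t=2s^2\left\{\xi+\log\frac{p(\sigma')\,q(\sigma\mid\sigma')}{p(\sigma)\,q(\sigma'\mid\sigma)}\right\}.$$
2. *Update the stored matrices to $\sigma'$, and put $\Delta=\chi^*(\sigma')-\chi^*(\sigma)$.*
3. *If $|\Delta-t|\le2\epsilon$, replace $\Delta$ by $\chi(\sigma')-\chi(\sigma)$, found by direct solution.*
4. *Accept $\sigma'$ if $\Delta\le t$. Otherwise undo the update.*

Step 3 is the classical squeeze (Devroye 1986). Drawing the threshold first is also the basis of early rejection (Solonen et al. 2012).

The idea of updating an inverse locally on each of a sequence of grids goes back at least to Brandt (1992), who argued for it heuristically in lattice field theory. That elimination by scales stays nearly local for rough coefficients is known from Målqvist and Peterseim (2014), Owhadi (2017), and Schäfer, Sullivan and Owhadi (2021). Local recomputation after a perturbation has been studied by Minden et al. (2016) and by Hellman, Keil and Målqvist (2020). Elimination over truncated power series is Strassen's (1973) device for avoiding division.

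Here the truncation serves to make the elimination exactly local, so that no decay or stability estimates are needed. The other ingredient is that the data are coarsened along with the operator, through $C_j$ and $D_j$. The predicted voltages are never formed.

## 3 Limiting and performance characteristics

The first lemma carries the misfit through one elimination. It holds over any commutative ring.

**Lemma 1** *If $\Gamma=M+F\Gamma'F^{\rm T}$, then*
$$\Phi(\Gamma;C,D)=\Phi(M;C,D)+\Phi\big(\Gamma';\,F^{\rm T}CF,\,F^{\rm T}(D-CMC)F\big).$$

**Proof:** With $X=F\Gamma'F^{\rm T}$, expansion gives
$$\Phi(M+X;C,D)=\Phi(M;C,D)+\operatorname{tr}(CXCX)-2\operatorname{tr}\{(D-CMC)X\}.$$
Now move the factors $F^{\rm T}$ cyclically inside the traces. •

The next lemma is a weak form of the standard multilevel estimate. We include a proof for our boundary conditions.

**Lemma 2** *There is a power of two $\gamma$, of order $1/(\kappa J)$, such that for every $\sigma$ the eigenvalues of $HY$ lie in $[\lambda,1]$, where $1/\lambda=O(\kappa J^3)$.*

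**Proof:** Let $Y_1$ be the matrix for unit conductances, so that $Y_1\preceq Y\preceq\kappa Y_1$.

For $j<J$ the columns of $B_j$ are hat functions of width $2^{j+1}$. Each has $Y_1$-energy $O(2^{(\nu-2)j})$, and their supports have bounded overlap. The single column of $B_J$ is constant and has energy 1. Hence $\gamma_j\|Y^{1/2}B_j\|^2=O(\gamma\kappa)$ for every $j$. Summing over $j$, we can choose $\gamma$ as stated so that $Y^{1/2}HY^{1/2}\preceq I$.

For the lower bound, take $u\in\mathbb R^V$ and write $\mathcal E=u^{\rm T}Y_1u$. For $x\in V_j$, choose a cube in $V$ with $\min\{2^j,N+1\}$ nodes per side that contains the node nearest to $2^jx$. Let $a_j(x)$ be the mean of $u$ over it. Then $a_0=u$.

Suppose $j<J$ and $|x-2y|\le1$. The cubes defining $a_j(x)$ and $a_{j+1}(y)$ each fill a fixed fraction of a cube $Q(j,x)\subset V$ of side $O(2^j)$. The discrete Poincaré inequality on that cube gives
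$$\{a_j(x)-a_{j+1}(y)\}^2=O(2^{(2-\nu)j})\sum_{e\subset Q(j,x)}(b_e^{\rm T}u)^2. \tag{1}$$
For fixed $j$ the cubes $Q(j,x)$ have bounded overlap.

Put $v_j=a_j-P_ja_{j+1}$ for $j<J$, and $v_J=a_J$. Then $u=\sum_jB_jv_j$, and (1) gives $\|v_j\|^2=O(2^{(2-\nu)j})\mathcal E$ for $j<J$. Applying (1) with $x=y=0$ at every level, and using $u(0)^2\le\mathcal E$, gives $v_J^2=O(J^2)\mathcal E$. Finally, by the Cauchy–Schwarz inequality,
$$u^{\rm T}H^{-1}u\le\sum_j\|v_j\|^2/\gamma_j=O(J^2/\gamma)\,u^{\rm T}Yu .\quad\bullet$$

**Theorem 1** *For $0<\epsilon\le1$ there is an integer*
$$k=O\big(\kappa\,\log^3n\;\log\{\kappa n(1+\|d\|_{\rm F})/\epsilon\}\big),\qquad k\ge J,$$
*such that Algorithm 1 gives $|\chi^*(\sigma)-\chi(\sigma)|\le\epsilon$ for every $\sigma$ with conductances in $[1,\kappa]$.*

**Proof:** We first identify what the algorithm computes. Working modulo $z^k$, define
$$\Omega_J=\omega_J,\qquad\Omega_j=\omega_jI+P_j\Omega_{j+1}P_j^{\rm T},\qquad\Gamma_j=(I+\Omega_jZ_j)^{-1}\Omega_j .$$
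Then $\Omega_0=H/(1-z)$, so $\Gamma_0=G(z)$. Also $\Gamma_J=M_J$. We claim that
$$\Gamma_j=M_j+F_j\Gamma_{j+1}F_j^{\rm T}\qquad(j<J). \tag{2}$$
Drop the index $j$, and mark level $j+1$ by a prime. We have $I+\Omega Z=R^{-1}+P\Omega'P^{\rm T}Z$ and $F^{\rm T}=P^{\rm T}R$. Therefore
$$\begin{aligned}(I+\Omega Z)(\omega R+F\Gamma'F^{\rm T})&=\omega I+\omega P\Omega'P^{\rm T}ZR+P(I+\Omega'Z')\Gamma'F^{\rm T}\\&=\omega I+P\Omega'P^{\rm T}(\omega Z+I)R=\Omega,\end{aligned}$$
which proves (2).

Lemma 1, applied at each level, gives $\sum_j\alpha_j=\Phi(G(z);C_0,D_0)$ modulo $z^k$. Thus $\chi^*=\sum_{m<k}\chi_m$, where
$$\sum_{m\ge0}\chi_mz^m=\|d\|_{\rm F}^2-2\operatorname{tr}\{d\,G(z)_{EE}\}+\operatorname{tr}\{(G(z)_{EE})^2\}.$$

It remains to bound the tail. With $T=I-H^{1/2}YH^{1/2}$ we have
$$G(z)=\sum_{m\ge0}z^mH^{1/2}T^mH^{1/2}.$$
By Lemma 2, $\|T\|\le1-\lambda$ and $H\preceq Y^{-1}$. The resistance from any node to earth is at most $1+\nu N\le n$, so $\|H\|\le\operatorname{tr}Y^{-1}\le n^2$. Hence, for $m\ge1$,
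$$|\chi_m|\le(m+1)\,n^5(1+2\|d\|_{\rm F})(1-\lambda)^m .$$
The series converges at $z=1$, where its sum is $\chi$, and so
$$|\chi-\chi^*|\le n^5(1+2\|d\|_{\rm F})(k+1)\lambda^{-2}e^{-\lambda k}.$$
The stated choice of $k$ makes this at most $\epsilon$. •

We now bound the work needed to keep $\chi^*$ up to date.

**Theorem 2** *For $k\ge J$ and any $E\subset V$, Algorithm 1 can be initialized in $k^{O(1)}(n+|E|^2)$ operations. After one conductance $\sigma_e$ is changed, it can be updated in at most $k^{O(1)}|E|$ operations. If the electrodes lie on the boundary, the update cost is bounded by a function of $e$ alone, whose average over all resistors is*
$$k^{O(1)}\,|E|^{(\nu-2)/(\nu-1)} .$$
*For $\nu=2$ this average is $k^{O(1)}$.*

**Proof:** *Bandwidths.* The coefficient of $z^m$ in $Z_j(x,y)$ vanishes when $|x-y|>2m$. This is true for $j=0$. The property is preserved by sums, products and multiplication by scalar series, so it passes from $Z_j$ to $R_j$ and $Z_jR_j$. A nonzero coefficient of $z^m$ in $Z_{j+1}(x,y)$ then requires $m\ge1$ and $2|x-y|\le2m+2\le4m$. This completes the induction.

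Modulo $z^k$, it follows that $R_j(x,y)$ and $(Z_jR_j)(x,y)$ are sums over paths from $x$ to $y$ of total length at most $2k-2$. In particular, $F_j(x,y)=0$ unless $|x-2y|\le2k$.

If $C_j$ has bandwidth at most $4k$, then $C_{j+1}$ has bandwidth at most $(4k+4k)/2$. So every $C_j$ has bandwidth at most $4k$.

Call a node of $V_j$ *active* if it is within $2k$ units of an electrode. The nonzero rows and columns of $C_j$ and $D_j$ belong to active nodes. Indeed, if this holds at level $j$ it also holds for $C_jM_jC_j$, and at level $j+1$ the distance is at most $(2k+2k)/2$.

Let $m_j$ be the number of distinct points $\lfloor2^{-j}a\rfloor$ with $a\in E$. There are $O(k^\nu m_j)$ active nodes at level $j$. We store $Z_j$ and $C_j$ as banded matrices, and $D_j$ as a full matrix on the active nodes.

*Dependence.* Consider the $(x,y)$ entry of $Z_{j+1}$, $C_{j+1}$ or $D_{j+1}$. It uses only entries of $Z_j$, $C_j$ and $D_j$ whose indices all lie within $8k$ of $\{2x,2y\}$. The longest reach comes from $F_j^{\rm T}C_jM_j$, whose factors contribute $2k+4k+2k$. The entry can therefore be computed in $k^{O(1)}$ operations, by multiplying matrices restricted to these two windows.

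Similarly, $\alpha_j$ is a sum over $x\in V_j$ of the diagonal entries of $C_jM_jC_jM_j-2D_jM_j$. Each uses only indices within $12k$ of $x$, and costs $k^{O(1)}$ operations. Since $m_j\le|E|$ and $J\le k$, the initialization bound follows.

*Updates.* We claim that changing $\sigma_e$ alters an entry of $Z_j$, $C_j$ or $D_j$ only if one of its indices is within $8k$ units of $e$. This is clear for $j=0$. Suppose $x,y\in V_{j+1}$ are both more than $8k$ units from $e$. At level $j$, the points $2x$ and $2y$ are more than $16k$ units from $e$. Every index used in computing the $(x,y)$ entry is then more than $8k$ units from $e$, and the claim follows by induction.

At level $j$ we thus recompute $k^{O(1)}$ entries of $Z_j$ and $C_j$, and $k^{O(1)}$ terms of $\alpha_j$. No entry of $D_j$ changes unless an active node is within $8k$ units of $e$. In that case $e$ is within $10k$ units of an electrode, and $O(k^\nu)$ rows and columns of length $O(k^\nu m_j)$ are recomputed. The total cost is at most
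$$k^{O(1)}\sum_{j=0}^J\Big(1+m_j\,\mathbf 1\{\operatorname{dist}(e,E)\le10k\,2^j\}\Big), \tag{3}$$
with distance measured on the original grid. This is at most $k^{O(1)}|E|$.

*Averaging.* Put $L_j=N/2^j$, which is at least $1/4$. The indicator in (3) equals one for a fraction $O(k^\nu m_jL_j^{-\nu})$ of the resistors. For boundary electrodes, $m_j=O(L_j^{\nu-1})$, and so
$$m_j^2L_j^{-\nu}=m_j^{(\nu-2)/(\nu-1)}\big(m_jL_j^{1-\nu}\big)^{\nu/(\nu-1)}=O\big(|E|^{(\nu-2)/(\nu-1)}\big).$$
Summing over the levels finishes the proof. •

In the plane the calculation has a simple reading. A resistor at depth $\ell$ disturbs the coarsened data only at scales of about $\ell$ and above, where their rows have about $N/\ell$ entries. The average of $N/\ell$ over all depths is logarithmic.

**Theorem 3** *Assume that the conductances lie in $[1,\kappa]$, the electrodes lie on the boundary, and $q$ is local. Driven by the same proposals and variables $\xi$, Algorithm 2 and the standard Metropolis–Hastings algorithm produce the same path. From every state, the expected cost of a step of Algorithm 2 is*
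$$\big(\kappa\log\{n(1+\|d\|_{\rm F})(1+1/s)\}\big)^{O(1)}\;|E|^{(\nu-2)/(\nu-1)} .$$
*The initialization costs the first of these factors times $n+|E|^2$.*

**Proof:** The standard algorithm, with uniform variable $e^{-\xi}$, accepts exactly when $\chi(\sigma')-\chi(\sigma)\le t$. By Theorem 1, the value $\Delta$ from step 2 is within $2\epsilon$ of this difference. If $|\Delta-t|>2\epsilon$, both lie on the same side of $t$. Otherwise step 3 uses the exact difference. The two decisions therefore always agree.

Given $\sigma$ and $\sigma'$, the variable $t$ has density at most $1/(2s^2)$. So step 3 calls for a direct solution with probability at most $2\epsilon/s^2\le2n^{-3}$. Such a solution costs $O(n^3)$, which contributes $O(1)$ to the expectation.

Each resistor is altered with probability at most $c_0/n$. Hence the expected cost of updating, and of undoing the update, is at most a constant times the average in Theorem 2. Substituting $k$ from Theorem 1 gives the result. •

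Algorithm 2 thus has the limiting distribution and the autocorrelation times of the standard chain. One may also omit step 3, much as Fox and Nicholls (1997) omitted the correction to their approximation. The result is a Metropolis–Hastings chain whose target density is within a factor $e^{\pm n^{-3}}$ of $f$.

Algorithm 1 does not conceal long numbers. Suppose the conductances and data are binary fractions with at most $\beta$ digits. Apart from the series $1/(1-z)$, the only divisions are by powers of two. Passing from $Z_j$ to $Z_{j+1}$ multiplies coefficients whose degrees in $z$ add to at most $m$, and sums $n^{O(m)}$ such products. By induction, the coefficient of $z^m$ in $Z_j$ has $m\cdot O(\beta+j\log n+\log(1/\gamma)\,j)$ digits. The recursion for $C_j$ is linear in $C_j$, and that for $D_j$ is affine in $D_j$, so lengths grow only additively in them. For $k$ as in Theorem 1, every stored number has $\beta k^{O(1)}$ digits, and Algorithm 1 can be run without rounding.

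## 4 Networks of Arbitrary Contrast

Lemma 1 is also useful with ordinary elimination, and then no bound on the contrast is needed. The resistors must be visited in a prescribed order. The traversal below follows the nested dissection of George (1973), as used by Wilson (1997) to sample planar combinatorial structures. We add the transport of the data.

**Theorem 4** *Let the conductances be arbitrary positive numbers and let the electrodes lie on the boundary. There is an ordering of the resistors with the following property. In $O(N^{3(\nu-1)})$ operations one can visit them all in turn, changing each as desired. During the visit to $e$, the exact misfit is available for any trial value of $\sigma_e$ in $O(1)$ operations.*

**Proof:** Bisect $V$ across a longest side, as evenly as possible, into two boxes that share a face. Continue until the boxes are unit cells, and assign each resistor to one cell that contains it.

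For a box $Q$, let $\partial Q$ be the set of nodes on its surface. Form the Laplacian of the resistors assigned to the cells of $Q$, and let $S_Q$ be its Schur complement on $\partial Q$. Every resistor meeting an interior node of $Q$ is among these, so the eliminated block is positive definite. If $Q$ has halves $Q_1$ and $Q_2$, then $S_Q$ is the Schur complement of $S_{Q_1}+S_{Q_2}$ on $\partial Q$. We first compute all the $S_Q$ in this way.

Now traverse the boxes depth first. On entering $Q$ we shall hold a number $a_Q$ and matrices $O_Q,C_Q,D_Q$ indexed by $\partial Q$. They do not depend on the conductances assigned to $Q$. For all values of those conductances, $O_Q+S_Q$ is positive definite and
$$\chi=a_Q+\Phi\big((O_Q+S_Q)^{-1};C_Q,D_Q\big). \tag{4}$$
For $Q=V$, take $a_Q=\|d\|_{\rm F}^2$ and the restrictions of $\delta_0\delta_0^{\rm T}$, $C_0$ and $D_0$ to the boundary.

To enter $Q_1$, pad all matrices with zeros to $W=\partial Q_1\cup\partial Q_2$, and put $K=O_Q+S_{Q_1}+S_{Q_2}$. This matrix is positive definite, and the $\partial Q$ block of $K^{-1}$ is $(O_Q+S_Q)^{-1}$. So (4) holds with $K^{-1}$ as the first argument of $\Phi$.

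Let $T=\partial Q_1$ and $U=W\setminus T$. Block inversion gives $K^{-1}=M+F(O_{Q_1}+S_{Q_1})^{-1}F^{\rm T}$, where
$$M=\begin{pmatrix}K_{UU}^{-1}&0\\0&0\end{pmatrix},\qquad F=\begin{pmatrix}-K_{UU}^{-1}K_{UT}\\I\end{pmatrix},$$
$$O_{Q_1}=(O_Q+S_{Q_2})_{TT}-K_{TU}K_{UU}^{-1}K_{UT}.$$
None of these three involves $S_{Q_1}$. Lemma 1 now gives (4) for $Q_1$. On returning from $Q_1$, we enter $Q_2$ in the same way, using the new $S_{Q_1}$. On returning from $Q_2$, we recompute $S_Q$.

At a unit cell, (4) involves only matrices of order $2^\nu$, so each evaluation costs $O(1)$. A box of side about $\ell$ costs $O(\ell^{3(\nu-1)})$, and there are $O((N/\ell)^\nu)$ such boxes. Since $3(\nu-1)>\nu$, the sum over dyadic $\ell$ is $O(N^{3(\nu-1)})$. •

With a local prior, Theorem 4 gives a complete sweep of single-resistor Metropolis updates, or of Gibbs updates over a fixed finite set of values. In the plane the sweep costs $O(n^{3/2})$ operations, whatever the contrast and the number of boundary electrodes. This is the order of a single nested dissection factorization.

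## 5 Two Hard Test Problems

Theorem 2 pays a factor $|E|$ at the worst resistors, and Theorem 1 pays a power of the contrast. We now give conditional evidence that neither cost can be removed in general.

We use the following consequence of the online matrix–vector conjecture, proved by Henzinger et al. (2015). An $m\times m$ matrix $X$ of zeros and ones may be preprocessed in polynomial time. Then $m$ pairs of zero–one vectors $(u,v)$ arrive, and for each pair one must decide whether $u^{\rm T}Xv>0$ before seeing the next. Under the conjecture, this cannot be done in total time $O(m^{3-\eta})$ for any $\eta>0$.

An *updating scheme* is allowed polynomial preprocessing. It then receives an arbitrary sequence of changes to single conductances, and reports $\chi$ after each to a prescribed accuracy $N^{-O(1)}$. Its inputs have $O(\log N)$ digits.

**Theorem 5** *Under the online matrix–vector conjecture, no updating scheme has amortized time $O(N^{1-\eta})$ per change, for any $\eta>0$, in either of these cases:*

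*(a) $\nu=2$, $\kappa=2$, and the electrodes are the nodes of one side;*

*(b) $\nu=3$, $\kappa=N^{16}$, and there is one electrode.*

**Proof:** In each case we take $m$ proportional to $N$ and answer one query with $O(m)$ changes. A scheme as described would then answer all the queries in time $O(m^{3-\eta})$.

(a) Use the side $x_2=N$. Choose $2m$ resistors along it with no nodes in common, and call their incidence vectors $b_1,\dots,b_m,b'_1,\dots,b'_m$. Let $K$ be the value of $Y^{-1}_{EE}$ for unit conductances. Its eigenvalues lie in $[1/9,n^2]$.

We first show that
$$b_i^{\rm T}Kb_j'\le-cN^{-4} \tag{5}$$
for a constant $c>0$. Let $\partial$ be the $N\times(N+1)$ difference matrix. Let $(\mu_l,\phi_l)$, $l=0,\dots,N$, be the orthonormal eigenpairs of $\partial^{\rm T}\partial$ in increasing order. Separate variables, and use
$$\partial(\partial^{\rm T}\partial+\mu)^{-1}\partial^{\rm T}=I-\mu(\partial\partial^{\rm T}+\mu)^{-1}.$$
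For resistors in positions $a<b$ along the side, the left side of (5) is then
$$-\sum_{l=1}^N\phi_l(N)^2\,\mu_l\,\frac{\sinh(a\vartheta_l)\,\sinh\{(N+1-b)\vartheta_l\}}{\sinh\vartheta_l\,\sinh\{(N+1)\vartheta_l\}},\qquad2\cosh\vartheta_l=2+\mu_l .$$
Every summand is positive. For $l=1$, its three factors are at least of order $N^{-1}$, $N^{-2}$ and $N^{-1}$. This proves (5).

Take as data $d=K^{-1}WK^{-1}$, where $W=\sum_{i,j}X_{ij}(b_ib_j'^{\rm T}+b_j'b_i^{\rm T})$. Running the scheme once with data $d$ and once with data $0$, and subtracting, gives $\operatorname{tr}(dY^{-1}_{EE})$.

For a query $(u,v)$, set the chosen conductances to $1+\delta u_i$ and $1+\delta v_j$. Then $Y^{-1}_{EE}=(K^{-1}+\Theta)^{-1}$, where
$$\Theta=\delta\sum_iu_ib_ib_i^{\rm T}+\delta\sum_jv_jb_j'b_j'^{\rm T}.$$
The chosen resistors are disjoint, so $\operatorname{tr}(W\Theta)=0$. Expanding in $\Theta$ gives
$$\operatorname{tr}(dY^{-1}_{EE})=\operatorname{tr}(WK^{-1})+8\delta^2\sum_{i,j}X_{ij}u_iv_j\,b_i^{\rm T}Kb'_j+O(\delta^3N^{O(1)}).$$
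Take $\delta$ to be a sufficiently small inverse power of $N$. By (5), polynomial accuracy then decides whether $u^{\rm T}Xv>0$. Rounding $d$ and $\delta$ to $O(\log N)$ digits does not affect the decision.

(b) Let $N=2m+2$, and put the electrode at $(0,0,3)$. Give conductance $N^{16}$ to the resistors in the following sets:

- the two *plates* $x_3=0$ and $x_3=3$;
- the *rows* $\{x_2=2i,\ x_3=1\}$, for $i\le m$;
- the *columns* $\{x_1=2j,\ x_3=2\}$, for $j\le m$.

The resistor joining row $i$ to column $j$ has conductance $N^8$ if $X_{ij}=1$. All other conductances are initially 1.

For a query, tie row $i$ to the upper plate if $u_i=1$, and to the lower plate otherwise. This is done by raising one or two resistors on the vertical line through $(1,2i)$ to $N^{16}$. Tie column $j$ likewise, according to $v_j$, on the line through $(2j,1)$. The resistors of conductance $N^{16}$ now form two disjoint clusters, each of diameter $O(N)$. The number of resistors of conductance $N^8$ joining the clusters is
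$$r=\sum_{i,j}X_{ij}(u_i-v_j)^2\le N^2 .$$

Consider the effective conductance between the electrode and the reference node. Testing the Dirichlet principle with the indicator of the upper cluster bounds it above by $N^8r+O(N^3)$. The minimizing potential therefore has energy $O(N^{10})$. By the Cauchy–Schwarz inequality along paths, it varies by $O(N^{-5/2})$ within each cluster. So the effective conductance is at least $N^8r\{1-O(N^{-5/2})\}$.

For large $N$, it follows that $r$ is the nearest integer to $N^{-8}$ times the effective conductance. That conductance is $1/(Y^{-1}_{EE}-1)$, and is recovered to polynomial accuracy from $\chi$ with $d=0$. Finally, $r$ and the row and column sums of $X$ determine $u^{\rm T}Xv$ in $O(m)$ further operations. •

Case (a) matches the worst-case bound of Theorem 2, up to factors smaller than any power of $N$. Case (b) is in the spirit of the reduction of Goranci, Henzinger and Peng (2018), and rules out a bound polylogarithmic in both $n$ and $\kappa$ in three dimensions. Both concern changes chosen by an adversary. They are not lower bounds for the random changes made by a Markov chain.

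## 6 Discussion

For a planar network of bounded contrast with boundary electrodes, $n$ exact Metropolis–Hastings steps with local proposals have expected cost $n$ times a polylogarithmic factor. Up to that factor, a whole sweep costs no more than reading the image and the data. We have not addressed how many steps the chain needs to converge.

Theorems 1–3 use only three properties of $Y$. It couples nodes at distance at most one, each unknown enters it at one place, and it lies between constant multiples of $Y_1$ and $\kappa Y_1$. They therefore apply also to multilinear finite elements on a uniform grid, with one conductivity per cell and point electrodes. We have not treated the complete electrode model or unstructured meshes.

We have not implemented the algorithms. The powers of $k$ in Theorem 2 are large, and Algorithm 2 would not compete with delayed acceptance on a network with 24 resistors per side. The sweep of Section 4 uses only dense linear algebra on the surfaces of boxes, and is the natural candidate for practical use.

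The main question left open is whether a polylogarithmic step is possible in the plane at arbitrary contrast. The construction in Theorem 5(b) needs wires that cross, so it does not apply there.
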